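# (K−1)! corner points per nondominated point in random unconstrained binary multicriteria problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Standard methods for computing the ε-indicator of a finite approximation, or for certifying that a Pareto frontier is complete, solve one subproblem per corner point. For $N$ points and $K$ criteria there can be on the order of $N^{\lfloor K/2\rfloor}$ corner points, yet experiments show linear growth. We prove a linear law for the complete frontier of random unconstrained binary problems. Let $K$ be fixed. Draw the coefficient vectors of the $n$ variables independently from a positive Lipschitz density on a convex body that contains the origin and lies in neither the nonnegative nor the nonpositive orthant. Then, in probability and in the mean, there are $(\kappa+o(1))(n^2/\ln n)^{K-1}$ nondominated points, with an explicit $\kappa>0$. The number of corner points is larger by the factor $(K-1)!+o(1)$, which does not depend on the density. For knapsack items with uniform weights and profits, $\kappa=\pi^2/9$. For an arbitrary binary feasible set, with all objective coefficients independent in $[-1,1]$ and of density at most $\phi$, we bound the expected number of corner points by $O((n^2\phi)^{K-1})$.

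*Keywords:* Multiple objective programming; local upper bounds; ε-indicator; average-case analysis; random knapsack

## 1. Introduction

To guarantee the quality of an approximation, a method for multicriteria optimization has to examine the part of the objective space that the approximation leaves undominated. For a finite approximation this part is a union of open orthants. Their apexes are called *corner points* or *local upper bounds*. Diessel (2021) showed that one subproblem per corner point yields the exact ε-indicator, and he built an approximation algorithm on this fact. On instances with random coefficients he observed roughly linear growth of the number of corner points. He asked for the typical growth rate in terms of the numbers of points and criteria, and for the typical convergence rate of his algorithm.

In this paper we answer the first question for the complete frontier of a basic random model. There are asymptotically $(K-1)!$ corner points per nondominated point: 6 for four criteria, 24 for five and 120 for six. We also find the exact asymptotics of the number of nondominated points, and we answer the second question for the same model.

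The law has a local explanation. The frontier lies very close to the frontier of the linear relaxation. On the scale $(\ln n)/n$, the objective vectors there behave like a Poisson process whose intensity grows exponentially with the distance from the relaxed frontier. Every such process has the ratio $(K-1)!$. The work lies in proving this limit for the strongly dependent objective vectors, and in showing that rare regions do not carry a large share of the corner points.

### 1.1. Literature review

For $N$ points the largest possible number of corner points is $\Theta(N^{\lfloor K/2\rfloor})$ (Kaplan et al., 2008; Klamroth et al., 2015). For mutually nondominated points in general position it equals $N+1$ if $K=2$ and $2N+1$ if $K=3$ (Dächert & Klamroth, 2015). The closest result to our ratio is due to Fill & Naiman (2019). They determined the expected number of corner points of *independent* uniform points in a cube, where the factor $(K-1)!$ also arises. Our Lemma 6 is the Poisson form of their calculation.

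Nondominated points of random integer problems have been studied in smoothed analysis. With $n$ binary variables and densities bounded by $\phi$, their expected number is $O(n^2\phi)$ for two criteria (Beier et al., 2007). The order $n^2$ is attained when one objective is chosen adversarially (Beier & Vöcking, 2004). Following Röglin & Teng (2009) and Moitra & O'Donnell (2012), Brunsch & Röglin (2015) proved the bound $O((n^2\phi)^{K-1})$ for quasiconcave densities, together with bounds on higher moments. For corner points these results give $O((n^2\phi)^{(K-1)\lfloor K/2\rfloor})$. For the unconstrained problem with symmetric random coefficients, Brunsch et al. (2014) proved a lower bound of order $n^{K-1}$ on the expected number of nondominated points. We are not aware of a published determination of the true order in this model, even for $K=2$.

We use several ideas from other work. Rounding with columns of small reduced cost comes from the study of random integrality gaps (Lueker, 1982; Dyer & Frieze, 1989; Borst et al., 2020). Lemma 1 is a variant of the isolation lemma (Mulmuley et al., 1987) and of the generalized winner gap of Röglin & Teng (2009). Lemma 2 combines it with sampling in the manner of Clarkson & Shor (1989). Lemma 3 follows Lueker (1998). Poisson limits for subset sums were obtained through factorial moments by Borgs et al. (2009).

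### 1.2. Our results and organization of the paper

Section 2 defines corner points and our two random models. In Section 3 we allow any binary feasible set, with all $K$ objectives random, and bound the expected number of corner points by $O((n^2\phi)^{K-1})$ (Theorem 1). The exponent is linear rather than quadratic in $K$.

The remaining sections treat the random unconstrained problems of Definition 3. Section 4 locates the frontier, and Section 5 proves the Poisson limit. Section 6 contains the main result (Theorem 2): the numbers of nondominated points and of corner points are asymptotic to
$$\kappa\left(\frac{n^2}{\ln n}\right)^{K-1}\qquad\text{and}\qquad (K-1)!\,\kappa\left(\frac{n^2}{\ln n}\right)^{K-1}.$$
Section 7 derives the number of subproblems needed to certify the frontier with orthants, and the convergence rate of Diessel's algorithm. We do not count the corner points of that algorithm's intermediate approximations.

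### 1.3. Notation

The number of criteria $K\ge2$ is fixed, and
$$d=K-1,\qquad \ell=\ln n,\qquad T=(n^2/\ell)^d .$$
The all-ones vector is $\mathbf 1$. For vectors, $a\le b$ and $a<b$ mean that the inequality holds in every coordinate. Distances are Euclidean in objective space and Hamming between binary vectors. Implied constants depend on $K$ and, from Section 4 on, on the distribution of the coefficients.

## 2. Corner points and random problems

### 2.1. Corner points

We consider the problem
$$\min\ f(x)=\sum_{j=1}^n x_jc_j\quad\text{s.t. } x\in X,$$
where $\emptyset\ne X\subseteq\{0,1\}^n$ and the *columns* $c_j$ lie in $\mathbb R^K$. Put $Z=f(X)$, and let $N(Z)$ be its set of nondominated points.

**Definition 1** (Corner point). Let $A\subseteq\mathbb R^K$ be finite and nonempty. A vector $v\in(\mathbb R\cup\{\infty\})^K$ is *free* if no $a\in A$ satisfies $a<v$. The maximal free vectors are the *corner points*, and $C(A)$ is the set of them.

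A free vector $v$ is a corner point exactly if each finite coordinate $i$ has a *defining point*: some $a\in A$ with $a_i=v_i$ and $a_j<v_j$ for all $j\neq i$. A finite corner point is thus the componentwise maximum of its defining points. A corner point with infinite coordinates corresponds to a finite corner point of the problem with those criteria deleted. Also $C(Z)=C(N(Z))$.

If no two points share a coordinate, which holds almost surely below, Definition 1 agrees with Definition 4 of Diessel (2021) applied to $K$ distinct points. For $A\subseteq Z$, his Theorem 3 expresses the ε-indicator as
$$\varepsilon(Z,A):=\max_{z\in Z}\min_{a\in A}\max_i\,(a_i-z_i)=\max_{v\in C(A)}\ \max_{z\in Z}\ \min_i\,(v_i-z_i).\tag{1}$$
We call the maximization over $z$ on the right the *subproblem* of $v$.

From now on, $V$ denotes either $N(Z)$ or the set of finite corner points of $Z$. Statements about $V$ hold for both choices.

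### 2.2. Two random models

**Definition 2** (Smooth problem). The problem is *$\phi$-smooth* if $X$ is fixed, the columns are independent with values in $[-1,1]^K$, and the following holds for all $i,j$. Given the other entries of $c_j$, its $i$th entry has a density bounded by a function $\phi_{ij}$ of those entries, and $\mathbb E\phi_{ij}\le\phi$.

Independent entries with densities at most $\phi$ are the standard example. Necessarily $\phi\ge1/2$. Deleting criteria preserves $\phi$-smoothness.

**Definition 3** (Random unconstrained problem). Let $\Omega\subseteq\mathbb R^K$ be a compact convex set with nonempty interior. Assume that $0\in\Omega$, possibly on the boundary, and that $\Omega$ is contained in neither $\mathbb R^K_{\ge0}$ nor $-\mathbb R^K_{\ge0}$. Let $p$ be a probability density that is positive and Lipschitz on $\Omega$ and zero elsewhere. In the *random unconstrained problem*, $X=\{0,1\}^n$ and the columns are independent with density $p$.

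The uniform distribution on $[-1,1]^K$ is one example. Up to scale, it is the distribution of the objective coefficients of the binary variables in Diessel's benchmark. The uniform distribution on $[0,1]\times[-1,0]$ gives the trade-off between weight and profit in the classical random knapsack problem.

After scaling we may assume that $\Omega$ lies in the unit ball. The problem is then $\phi$-smooth with $\phi=2^d\max p$: take $\phi_{ij}$ to be $\max p$ divided by the marginal density of the other entries.

## 3. A bound for arbitrary feasible sets

We first show that many nearly optimal solutions are unlikely, especially if they are far apart. The gain from their distance will later supply the factor $\ln n$.

**Lemma 1** (Nearly optimal solutions). *Let $Y\subseteq\{0,1\}^n$, and let $a\in\mathbb R^n$ have independent entries with densities bounded by $\phi_1,\dots,\phi_n$. Let $\delta>0$, $D\ge1$ and $k\ge1$. The probability that $Y$ contains $2^k$ vectors $y$ with pairwise distances at least $D$ and with $a\cdot y\le\min_{y'\in Y}a\cdot y'+\delta$ is at most*
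$$(4\delta/D)^k\sum\phi_{j_1}\cdots\phi_{j_k},$$
*where the sum runs over all sequences of $k$ distinct indices.*

*Proof.* Fix distinct indices $j_1,\dots,j_k$ and bits $b_1,\dots,b_k$. Let $Y_t$ consist of the $y\in Y$ with $y_{j_s}=b_s$ for all $s<t$, and split $Y_t$ according to $y_{j_t}$. Let $E_t$ be the event that both parts are nonempty and that the minima of $a\cdot y$ on them differ by at most $\delta$. We call the indices and bits a *chain* if $E_1,\dots,E_k$ all occur.

The difference of the two minima is $a_{j_t}$ plus a function of the entries outside $\{j_1,\dots,j_t\}$. Integrating over $a_{j_1},a_{j_2},\dots$ in this order shows that the probability of a chain is at most $\prod_t2\delta\phi_{j_t}$. The expected number of chains is therefore at most $(4\delta)^k\sum\phi_{j_1}\cdots\phi_{j_k}$.

Suppose that $2^k$ vectors as in the statement exist. Choose $j_1$ among the at least $D$ positions in which two of them differ. Let $b_1$ be a majority value at $j_1$, keep the vectors with this value, and repeat. At least two vectors are available in each of the $k$ steps. This gives at least $D^k$ chains, and Markov's inequality completes the proof. □

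Let $0<\delta\le1$ and $X(u)=\{x\in X: f(x)<u\}$. For a grid point $u\in\delta\mathbb Z^K\cap[-n-\delta,n]^K$, we call $u+[0,\delta)^K$ a *front cube* if
$$X(u)=\emptyset\ne X(u+\delta\mathbf 1).$$
Its *load* is $m(u)=|X(u+\delta\mathbf 1)|$. It is *$D$-separated* if the elements of $X(u+\delta\mathbf 1)$ have pairwise distances at least $D$. Two facts follow from the definitions.

**(F1)** Each grid diagonal $u+\delta\mathbb Z\mathbf 1$ carries at most one front cube. Hence a set within distance $R\ge\delta$ of a line parallel to $\mathbf 1$ meets $O((R/\delta)^d)$ front cubes. In total there are $O((n/\delta)^d)$ front cubes.

**(F2)** Every $v\in V$ lies in a front cube, and that cube contains at most $m(u)^K$ elements of $V$. Indeed, $v$ is free, and it is the componentwise maximum of at most $K$ points of $Z$.

**Lemma 2** (Moments of the load). *Consider a $\phi$-smooth problem and fix $q\ge1$. If $4n\phi\delta/D\le2^{-Kq-1}$, then the sum of $m(u)^q$ over all $D$-separated front cubes has expectation $O((n/\delta)^d)$.*

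*Proof.* Fix $k\ge1$ and put $M_i=2^{(k+2)i}$. Let $u^i$ arise from $u$ by adding $\delta$ to the first $i$ coordinates. If a front cube has load at least $M_K$, then $|X(u^0)|<M_0$ and $|X(u^K)|\ge M_K$. So for some $i$,
$$|X(u^{i-1})|<M_{i-1}\quad\text{and}\quad|X(u^i)|\ge M_i.\tag{2}$$

Fix $i$ and all coordinates of $u$ except $u_i$. There are $O((n/\delta)^d)$ such choices. By monotonicity, at most one grid value $u_i$ satisfies (2). Let $E$ be the event that this value exists and gives a $D$-separated front cube.

Condition on all objectives except the $i$th. This determines the set $Y$ of all $x\in X$ with $f_j(x)<u^i_j$ for $j\ne i$. Keep each element of $Y$ independently with probability $1/(2M_{i-1})$.

Suppose that $E$ occurs. With probability at least $1/2$, no element of $X(u^{i-1})$ is kept. Independently, the number kept from $X(u^i)\setminus X(u^{i-1})$ is binomial with mean at least $2^k$, so it is at least $2^k$ with probability at least $1/2$. If both happen, the sample has the property in Lemma 1 with respect to the $i$th objective.

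We apply Lemma 1 to the sample and average over the other objectives. As the columns are independent, $\mathbb P(E)\le4(4n\phi\delta/D)^k$. Thus the expected number of $D$-separated front cubes with load at least $2^{(k+2)K}$ is $O((n/\delta)^d\,2^{-(Kq+1)k})$. Multiply by $2^{(k+3)Kq}$ and sum over $k$. Loads below $2^{3K}$ are covered by (F1). □

**Theorem 1** (Corner points of smooth problems). *For fixed $K$, every $\phi$-smooth problem satisfies $\mathbb E|C(Z)|=O((n^2\phi)^{K-1})$.*

*Proof.* Every front cube is 1-separated. Lemma 2 with $q=K$, $D=1$ and $\delta=2^{-K^2-3}/(n\phi)$, together with (F2), bounds the finite corner points. For the others, apply the same bound to each proper subset of the criteria. A single criterion contributes one corner point. □

The proof also shows that the expected number of corner points with an infinite coordinate is $O((n^2\phi)^{K-2})$.

## 4. Location of the frontier

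In Sections 4 to 7 we consider the random unconstrained problem, and $n$ is large.

### 4.1. Facets of the relaxation

Let $P=f([0,1]^n)$. For a unit vector $\lambda$, define $x^\lambda$ by $x^\lambda_j=1$ if $\lambda\cdot c_j<0$ and $x_j^\lambda=0$ otherwise. This solution minimizes $\lambda\cdot f$ over $[0,1]^n$. The *excess* of a binary vector $x$ is
$$\lambda\cdot f(x)-\lambda\cdot f(x^\lambda)=\sum_{j:\,x_j\ne x_j^\lambda}|\lambda\cdot c_j|.$$

Almost surely any $K$ columns are linearly independent. A *basis* is a set $B$ of $d$ indices. The facets of the zonotope $P$ are translates of the parallelepipeds $\Pi_B=\sum_{j\in B}[0,1]c_j$. We call $B$ *positive* if its columns have a unit normal $\lambda_B>0$. The corresponding facet is
$$F_B=z_B+\Pi_B,\qquad z_B=f(x^{\lambda_B}).$$
These are exactly the facets of $P+\mathbb R^K_{\ge0}$ with a positive normal. Each line parallel to $\mathbf 1$ meets the boundary of this polyhedron once. Hence the *prisms* $F_B+\mathbb R\mathbf 1$ have disjoint interiors.

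Fix a positive basis and write $\lambda=\lambda_B$. For $j\notin B$, decompose
$$\operatorname{sign}(\lambda\cdot c_j)\,c_j=r_j\lambda+w_j,\qquad r_j>0,\quad w_j\in\lambda^\perp .$$
The points of $Z$ are then
$$z_B+o+\sum_{j\in S}(r_j\lambda+w_j),\tag{3}$$
where $o$ is one of the $2^d$ vertices of $\Pi_B$ and $S$ is disjoint from $B$. Given the columns of $B$, the pairs $(r_j,w_j)$ are independent with density
$$p(r\lambda+w)+p(-r\lambda-w).\tag{4}$$

Let $\rho(\lambda)=\int_{\lambda^\perp}p$, which is bounded, and let $\Omega_r=\{w\in\lambda^\perp:w+r\lambda\in\Omega\}$. Suppose that a column $c$ of $B$ has distance at least $\eta$ from $\partial\Omega$. Convex combinations with $c\pm\eta\lambda$ show that, for $|r|\le\eta$,
$$(1-|r|/\eta)(\Omega_0-c)\subseteq\Omega_r-c\subseteq(1+|r|/\eta)(\Omega_0-c).\tag{5}$$

### 4.2. Good bases

**Lemma 3** (Subset sums). *Let $Q=-Q$ be a convex body in $\mathbb R^d$, and fix $\alpha>0$. Let $\xi_1,\xi_2,\dots$ be independent, with densities at least $\alpha/\operatorname{vol}Q$ on $2Q$. With probability at least $1-1/n$, every set $y+3n^{-2}Q$ with $y\in Q$ contains a subset sum of the first $O(\ell)$ vectors.*

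*Proof.* Put $U_0=n^{-2}Q$ and $U_k=Q\cap(U_{k-1}\cup(U_{k-1}+\xi_k))$. Every point of $U_k$ differs from a subset sum by an element of $n^{-2}Q$.

Let $t=\operatorname{vol}U_{k-1}/\operatorname{vol}Q$. The next increment $\Delta$ of this ratio is at most $\min(t,1-t)\le2t(1-t)$. Each point of $Q\setminus U_{k-1}$ is added with conditional probability at least $\alpha t$, so the conditional mean of $\Delta$ is at least $\alpha t(1-t)$. Hence $\Delta\ge\alpha t(1-t)/2$ with conditional probability at least $\alpha/4$. Such a step multiplies $t/(1-t)$ by at least $1+\alpha/2$.

Initially $t=n^{-2d}$. By Chernoff's bound, $1-t<n^{-2d}$ holds after $O(\ell)$ steps with probability at least $1-1/n$. Then $U_k$ meets the set $(1-n^{-2})y+n^{-2}Q\subseteq Q$ for every $y\in Q$. □

For the rest of this section, let $\eta=n^{-1/(10K)}$.

**Lemma 4** (Most bases are good). *There are constants $\Gamma,\gamma>0$ with the following property. Put $g_B=\Gamma\ell^2/(n\rho(\lambda_B))$, and call a positive basis $B$ good if*

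*(a) $g_B\le n^{-4/5}$;*

*(b) every point of $F_B$ is within distance $g_B$ of $Z$;*

*(c) any distinct binary $x,x'$ with excess at most $2\sqrt K g_B$ for $\lambda_B$, and with $|f(x)-f(x')|\le n^{-1/2}$, differ in at least $\gamma\ell$ positions.*

*Then a given basis is positive but not good with probability $O(\eta)$.*

*Proof.* Outside an event of probability $O(\eta)$, the first column $c$ of $B$ has distance at least $\eta$ from $\partial\Omega$, and every nontrivial $\{0,\pm1\}$-combination of the columns of $B$ has norm above $n^{-1/2}$. Condition on such columns with $B$ positive. Then $\rho=\rho(\lambda_B)=\Theta(\operatorname{vol}\Omega_0)$ and $1/\rho=O(\eta^{-d})=O(n^{1/10})$. This gives (a).

By (4) and (5), the density of $r_j$ on $[0,n^{-1/2}]$ is $\Theta(\rho)$. Given such a value of $r_j$, the density of $w_j$ is $O(1/\rho)$ everywhere. It is at least a constant times $1/\rho$ on $\Omega'$ and on $-\Omega'$, where $\Omega'=(c+\Omega_0)/2$.

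*Proof of (b).* Put $Q=(\Omega_0-\Omega_0)/8$. Every $y\in2Q$ has the form $(a-a')/2$ with $a,a'\in\Omega'$, and then $\Omega'\cap(\Omega'+y)\supseteq(a+\Omega')/2$. So the sum of two of the vectors $w_j$ just considered has density at least a constant times $1/\rho$ on $2Q$. Since $\operatorname{vol}Q\ge8^{-d}\operatorname{vol}\Omega_0$, such sums satisfy the hypothesis of Lemma 3.

As $0\in\Omega_0$, we have $\Pi_B\subseteq d\,\Omega_0\subseteq8d\,Q$. We apply Lemma 3 to $8d$ disjoint groups of pairs, which requires $O(\ell)$ columns. With probability at least $1-1/n$ there are that many columns with $r_j=O(\ell/(n\rho))$. So with probability $1-O(1/n)$, every point of $\Pi_B$ is within $O(n^{-2})$ of a sum $\sum_{j\in S}w_j$ with $\sum_{j\in S}r_j=O(\ell^2/(n\rho))$. By (3), this proves (b) for a suitable $\Gamma$.

*Proof of (c).* Suppose that $x,x'$ violate (c), and let $S$ be the set of positions outside $B$ in which they differ. By our conditioning, $1\le|S|<\gamma\ell$. Moreover $\sum_{j\in S}r_j\le4\sqrt Kg_B$. For a constant $\alpha$, the expected number of sets of size $s$ with this last property is at most
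$$\frac{n^s}{s!}\cdot\frac{(O(\rho g_B))^s}{s!}\le\frac{(\alpha\ell^2)^s}{(s!)^2}.$$
For each such set there are at most $3^d2^s$ choices of $x-x'$. Given the $r_j$, each choice satisfies $|f(x)-f(x')|\le n^{-1/2}$ with probability $O(n^{-d/2}/\rho)=O(n^{-2/5})$. If $\gamma$ is small enough and $s<\gamma\ell$, then
$$\frac{(2\alpha\ell^2)^s}{(s!)^2}\le\left(\frac{2\alpha e^2}{\gamma^2}\right)^{\gamma\ell}\le n^{1/10}.$$
Summing over $s$ shows that (c) fails with probability $O(\ell n^{-3/10})=O(\eta)$. □

### 4.3. Small regions carry few corner points

We now use front cubes of side $\delta=2^{-2K^2-3}\gamma\ell/(n\phi)$. Thus $\delta=\Theta(\ell/n)$, and there are $O(T)$ front cubes.

**Lemma 5** (No concentration). *The expected number of elements of $V$ outside all prisms is $o(T)$. For any random family $\mathcal U$ of front cubes, the expected number of elements of $V$ in these cubes is*
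$$O\big(\sqrt{T\,\mathbb E|\mathcal U|}\big)+o(T),$$
*uniformly in $\mathcal U$.*

*Proof.* Call a front cube *exceptional* if it contains an element of $V$ outside all prisms, or if it meets $V$ and is not $\gamma\ell$-separated. We first show that the expected number of exceptional cubes is $O(\eta T)$.

Let $\bar z(\lambda)=\mathbb E[c_1;\ \lambda\cdot c_1<0]$. This map is Lipschitz on the unit sphere because $p$ and $\Omega$ are bounded. Take an $n^{-1/2}$-net of the sphere. By the Chernoff and Hoeffding bounds, with probability at least $1-1/n$ every net vector $\lambda$ has $O(\sqrt n)$ columns with $|\lambda\cdot c_j|\le2n^{-1/2}$ and satisfies $|f(x^\lambda)-n\bar z(\lambda)|\le n^{2/3}$. We assume this event, since its complement contributes $O(T/n)$ cubes in expectation.

A solution with excess $O(1)$ for a unit vector $\lambda$ differs from $x^\lambda$ in only $O(\sqrt n)$ positions with $|\lambda\cdot c_j|>n^{-1/2}$. Comparing $\lambda$ with the nearest net vector, we see that every such solution satisfies
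$$|f(x)-n\bar z(\lambda)|=O(n^{2/3}).\tag{6}$$

Let $v\in V$. Write $v=y+t\mathbf 1$, where $t\ge0$ and $y$ lies on a facet of $P+\mathbb R^K_{\ge0}$ with unit normal $\lambda\ge0$. There are three cases.

*Case 1: $\min_i\lambda_i\le\eta$.* Some point of $\partial P$ is componentwise at most $y$, and every point of $\partial P$ is within distance $d$ of $Z$. As $v$ is free, $t\le d$. So all solutions with $f(x)\le v$ have excess $O(1)$. Since $v$ is a componentwise maximum of such vectors $f(x)$, (6) gives $|v-n\bar z(\lambda)|=O(n^{2/3})$. The normals of this case can be covered by $O(\eta^{1-d})$ balls of radius $\eta$. Hence the points $v$ lie in $O(\eta^{1-d})$ balls of radius $O(\eta n)$. By (F1), these meet $O(\eta T)$ front cubes.

*Case 2: the facet is $F_B$ for a basis that is not good.* Each prism meets $O(\delta^{-d})$ front cubes. By Lemma 4, this case involves $O(\eta n^d\delta^{-d})=O(\eta T)$ cubes in expectation.

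*Case 3: $\min_i\lambda_i>\eta$, and the facet is $F_B$ for a good basis.* Then $v$ lies in a prism, and $t\le g_B$ by (b). Let $u$ be the grid point of the cube containing $v$. Since $\delta\le g_B$, every $x\in X(u+\delta\mathbf 1)$ satisfies $f(x)\le y+2g_B\mathbf 1$. Its excess is therefore at most $2\sqrt Kg_B$. Since also $\lambda\cdot f(x)\ge\lambda\cdot y$, we have $|f(x)-y|=O(g_B/\eta)$, which is $o(n^{-1/2})$ by (a). By (c), the cube is $\gamma\ell$-separated.

Every exceptional cube thus contains a point of Case 1 or Case 2, which proves the bound $O(\eta T)$.

Each exceptional cube meets $O(\ell^K)$ cubes of the finer grid with side $2^{-2K^2-3}/(n\phi)$. Apply Lemma 2 to that grid with $D=1$ and $q=2K$. By (F2) and the Cauchy–Schwarz inequality, the exceptional cubes contain $O((\eta T\ell^Kn^{2d})^{1/2})=o(T)$ elements of $V$ in expectation. For the other cubes of $\mathcal U$, argue in the same way on the grid of side $\delta$, with $D=\gamma\ell$ and $q=2K$. □

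## 5. The frontier above a facet

### 5.1. The limit model

For a unit vector $\lambda>0$, put
$$\beta=\frac{\pi^2\rho(\lambda)}{3d},\qquad I(\lambda)=\beta^d\lambda_1\cdots\lambda_K.\tag{7}$$
If $\rho(\lambda)>0$, let $\Xi_\lambda$ be the Poisson process on $\mathbb R^K$ with intensity $e^{\beta\lambda\cdot z}\,dz$. Every orthant $\{z\le v\}$ contains finitely many of its points, so nondominated points and finite corner points are defined as before. Set $\chi=1$ when $V$ stands for nondominated points, and $\chi=(K-1)!$ when it stands for finite corner points.

**Lemma 6** (Counts in the limit model). *Let $\Pi\subseteq\lambda^\perp$ be a $d$-dimensional parallelepiped with a vertex at $0$. Let $Y_L$ be the number of elements of $V$, formed for $\Xi_\lambda$, in $L\Pi+\mathbb R\mathbf 1$. Then $L^{-d}Y_L\to\chi I(\lambda)\operatorname{vol}\Pi$ in probability as $L\to\infty$.*

*Proof.* The expected number of points below $v$ is $M(v)=e^{\beta\lambda\cdot v}/\prod_i(\beta\lambda_i)$. By the Mecke formula, nondominated points have intensity $Me^{-M}\prod_i(\beta\lambda_i)$. A corner point at $v$ requires an empty open orthant and one point on each of its $K$ facets. The same formula gives it the intensity
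$$e^{-M}\prod_i\partial_iM=M^Ke^{-M}\prod_i(\beta\lambda_i).$$
Integrate over $h=\lambda\cdot v$, using $dh=dM/(\beta M)$. Per unit volume of $\lambda^\perp$ we obtain $I(\lambda)$ in the first case, and $I(\lambda)\int_0^\infty M^{K-1}e^{-M}\,dM=(K-1)!\,I(\lambda)$ in the second.

The process $\Xi_\lambda$ is stationary and mixing under translations in $\lambda^\perp$. So the projection of $V$ along $\mathbf 1$ is a stationary ergodic point process of intensity $\chi I(\lambda)$. The ergodic theorem for convex averaging sets (Daley & Vere-Jones, 2008, Section 12.2) gives the claim. □

### 5.2. Convergence to the limit model

We use the local limit theorem for densities. For i.i.d. centered vectors with bounded density and finite nonsingular covariance, the density of the normalized sum converges uniformly to the Gaussian density (Bhattacharya & Rao, 1976, Section 19).

**Lemma 7** (Local limit). *Fix linearly independent $c_1,\dots,c_d$ in the interior of $\Omega$ such that $B=\{1,\dots,d\}$ is positive, and let the other columns be random. Let $\Pi^\circ$ be the relative interior of $\Pi=\Pi_B$. Suppose that $y_n\in\Pi$, $y_n\to\omega\in\Pi^\circ$ and $L_n\to L>0$. Then the number of elements of $V$ in*
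$$z_B+y_n+\frac{L_n\ell}{n}\,\Pi^\circ+\mathbb R\mathbf 1$$
*converges in distribution to the variable $Y_L$ of Lemma 6 for $\lambda=\lambda_B$.*

*Proof.* In this proof, constants may also depend on the fixed data. Write $\rho=\rho(\lambda)$, $s_j=nr_j/\ell$, $s(S)=\sum_{j\in S}s_j$ and $w(S)=\sum_{j\in S}w_j$.

*Step 1: Fixing the $r_j$.* The density of $r_j$ is bounded, and by (5) it tends to $2\rho$ at zero. Let $\psi$ be continuous with $\psi(t)=O(e^{-\beta t/4})$. Then, in probability,
$$\frac1\ell\sum_{j\notin B}\psi(s_j)\to2\rho\int_0^\infty\psi(t)\,dt\qquad\text{and}\qquad\sum_{j:\,r_j\le n^{-2/3}}r_j\to0.\tag{8}$$
Indeed, the first expression has the stated limiting mean and variance $O(1/\ell)$. The second has mean $O(n^{-1/3})$.

The first statement is weak convergence of the finite measures that put mass $e^{-\beta s_j/4}/\ell$ at each $s_j$. Every subsequence therefore has a further subsequence along which (8) holds almost surely for all such $\psi$ at once. It thus suffices to prove the lemma conditionally on deterministic values $r_j$ that satisfy (8).

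By (4), (5) and the Lipschitz property, the conditional law of $w_j$ is within total variation $O(r_j)$ of the law with density $(p(w)+p(-w))/(2\rho)$. This law is centered and has a bounded density and a nonsingular covariance $\Sigma$. We replace the $w_j$ by i.i.d. vectors with this law. By (8), the two models can be coupled so that all points (3) with excess at most $n^{-2/3}$ coincide with probability tending to one. Only such points will be used.

*Step 2: Counting sets of given excess.* For $b\in[\beta/2,2\beta]$, let $\mathbb Q$ be the law of a random set that contains each $j\notin B$ independently with probability $q_j=1/(1+e^{bs_j})$. Let $H$ be its entropy, and let $\mu$ and $\sigma^2$ be the mean and variance of $s(S)$. Then
$$\mathbb Q(S)=e^{-H-b(s(S)-\mu)}.\tag{9}$$
The binary entropy of $1/(1+e^t)$ equals $\ln(1+e^{-t})+t/(1+e^t)$, and its integral over $[0,\infty)$ is $\pi^2/6$. So (8) gives, uniformly in $b$,
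$$H=\Big(\frac{\pi^2\rho}{3b}+o(1)\Big)\ell,\qquad\mu=\Theta(\ell),\qquad\sigma^2=\Theta(\ell),\qquad\sum_jq_js_j^3=O(\ell).$$

Put $\nu=\rho/\beta$. We choose $b=b_n$ such that
$$\frac{e^H}{\sqrt{2\pi}\,\sigma}\cdot\frac{2^d(\ell/n)^d}{(2\pi\nu\ell)^{d/2}\sqrt{\det\Sigma}}=1.\tag{10}$$
The logarithm of the left side is continuous in $b$ and equals $(\pi^2\rho/(3b)-d+o(1))\ell$. Hence a solution exists, and $b_n\to\beta$ by (7). Note that $e^H(\ell/n)^d=\ell^{O(1)}$. With $\tau=2\ln2-1$, (8) also yields
$$\sum_jq_j\sim(1+\tau)\nu\ell,\qquad\sum_jq_j^2\sim\tau\nu\ell.\tag{11}$$

By Lyapunov's theorem, $(s(S)-\mu)/\sigma$ is asymptotically standard normal under $\mathbb Q$. The characteristic function of $s(S)$ has squared modulus
$$\prod_j\big(1-2q_j(1-q_j)(1-\cos ts_j)\big).$$
For fixed $t_0\ge1$ there are $\Theta(\ell)$ indices with $s_j\in[1/(2t_0),1/t_0]$. Their factors bound the product by $e^{-\alpha\ell t^2}$ for $|t|\le t_0$, where $\alpha=\alpha(t_0)>0$.

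Fourier inversion and dominated convergence now give $\sqrt{2\pi}\,\sigma\,\mathbb E_{\mathbb Q}\psi(s(S)-\mu)\to\int\psi$ for every continuous integrable $\psi$ whose Fourier transform has compact support. As in the standard proof of the nonlattice local limit theorem (Breiman, 1968, Chapter 10), this extends to indicators of bounded intervals. By (9), every bounded interval $J$ satisfies
$$\frac{\sqrt{2\pi}\,\sigma}{e^H}\,\big|\{S:s(S)-\mu\in J\}\big|\to\int_Je^{\beta t}\,dt.\tag{12}$$

*Step 3: Factorial moments.* Define $t_n$ by $t_n\,\lambda\cdot\mathbf 1=\mu\ell/n$, and put
$$\Xi_n=(n/\ell)(Z-z_B-y_n-t_n\mathbf 1).$$
By (3), its points are
$$(s(S)-\mu)\lambda+(n/\ell)\big(w(S)+o-y_n'\big),$$
where $y'_n\in\lambda^\perp$ and $y_n'\to\omega$. Points of $\Xi_n$ with $\lambda\cdot z$ bounded above have excess $O(\ell^2/n)$, so the coupling of Step 1 applies to them.

Fix $k$ boxes $A_1,\dots,A_k$, each the product of a bounded interval in direction $\lambda$ and a bounded box in $\lambda^\perp$. We compute the expected number of $k$-tuples of distinct points of $\Xi_n$ in $A_1\times\dots\times A_k$. Only sets with $s(S)-\mu=O(1)$ matter. They are nonempty and have $\mathbb Q(S)=\Theta(e^{-H})$. Two points with the same $S$ are at distance $\Theta(n/\ell)$, so the sets $S_1,\dots,S_k$ of a contributing tuple are distinct.

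For $\emptyset\ne G\subseteq\{1,\dots,k\}$, the *part* $G$ consists of the indices that belong to $S_i$ exactly for $i\in G$. Under $\mathbb Q^k$ its expected size is $(m_G+o(1))\ell$, with a constant $m_G>0$. Fix a small $\zeta>0$. Call a tuple *balanced* if each part $G$ has size within $\zeta\ell$ of $m_G\ell$. By Chernoff's bound, only $O(e^{kH}n^{-\alpha})$ of the relevant tuples are unbalanced, for some $\alpha>0$.

We claim that unbalanced tuples contribute $o(1)$. Suppose that the incidence vectors of a tuple have rank $h$, and select $h$ linearly independent ones. The corresponding $h$ sums $w(S_i)$ have a bounded joint density. To see this, choose $h$ indices that give a nonsingular integer minor and condition on all other $w_j$. The tuple therefore contributes $O((\ell/n)^{dh})$. For $h=k$ the total is $\ell^{O(1)}n^{-\alpha}$.

If $h<k$, the span of the selected vectors contains a further nonzero binary vector. The selected $h$-tuple must then have an empty part. Otherwise, the coefficients of a binary vector in the span would lie in $\{0,1\}$ and have pairwise sums at most one. So the $h$-tuple is itself unbalanced. Its span contains at most $2^h$ binary vectors, so there are $O(e^{hH}n^{-\alpha})$ tuples of rank $h$. Their total contribution is again $\ell^{O(1)}n^{-\alpha}$.

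For a balanced tuple, the sums of the $w_j$ over different parts are independent. Apply the local limit theorem to the $k$ parts with $|G|=1$ and the central limit theorem to the others. This shows that the joint density of $(w(S_i)/\sqrt\ell)_i$ is uniformly close to the centered Gaussian density with the same covariance. By (11), the matrix $(|S_i\cap S_j|)_{i,j}$ equals $\nu\ell(\mathrm{Id}+\tau\mathbf 1\mathbf 1^T)$ up to entries $O(\zeta\ell)$. On bounded sets, the joint density of $(w(S_i))_i$ is therefore
$$(1+O(\zeta)+o(1))\,(1+k\tau)^{-d/2}\Big((2\pi\nu\ell)^{d/2}\sqrt{\det\Sigma}\Big)^{-k}.$$

Sum over the sets using (12), and over the $2^{dk}$ choices of vertices. After using (10) and letting $\zeta\to0$, the expected number of tuples tends to
$$(1+k\tau)^{-d/2}\prod_{i=1}^k\int_{A_i}e^{\beta\lambda\cdot z}\,dz.$$
Now $(1+k\tau)^{-d/2}=\mathbb E\Lambda^k$ for $\Lambda=e^{-\tau|\xi|^2/2}\in(0,1]$, where $\xi$ is standard normal in $\mathbb R^d$. The limits are thus the factorial moments of a process $\Xi$ that, given $\Lambda$, is Poisson with intensity $\Lambda e^{\beta\lambda\cdot z}dz$. As $\Lambda$ is bounded, they determine the joint laws of the counts in boxes. Hence $\Xi_n\to\Xi$ in distribution, in the vague topology.

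*Step 4: No points far below.* Fix an orthant $\mathcal O=\{z\le R\mathbf 1\}$. For $i\geq1$, consider its slice with $\lambda\cdot z\in(-i-1,-i]$. The projection of this slice to $\lambda^\perp$ lies within distance $O(i)$ of the origin.

By the Berry–Esseen theorem, $s(S)$ falls into any given unit interval with $\mathbb Q$-probability $O(1/\sigma)$. So by (9), $O(e^{H-bi}/\sigma)$ sets satisfy $s(S)-\mu\in(-i-1,-i]$. If $|S|\ge\nu\ell$, the density of $w(S)$ is $O(\ell^{-d/2})$. By (11) and Chernoff's bound, only $O(e^{H-bi}n^{-\alpha})$ of these sets have $0<|S|<\nu\ell$, and for them the density is $O(1)$.

The points with $S=\emptyset$ have $\lambda\cdot z=-\mu=-\Theta(\ell)$. Their projections have length $\Theta(n/\ell)$ because $\omega$ is not a vertex, so they lie outside $\mathcal O$. By (10), the slice thus contains $O(i^de^{-\beta i/2})$ points in expectation. This bound is summable and uniform in $n$. Hence $\Xi_n\cap\mathcal O$ converges in distribution to $\Xi\cap\mathcal O$ as a finite point configuration.

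*Step 5: The counts.* The rescaled prism is $L_n\Pi^\circ+\mathbb R\mathbf 1$. Let $R_0$ bound the norms in all sets $L_n\Pi$. Each point of the prism either lies in $\mathcal O$ or is at least $(R-2R_0)\mathbf 1$.

As $R\to\infty$, the probability that $\Xi$ has a point strictly below $(R-2R_0)\mathbf 1$ tends to one. For a configuration with such a point, all elements of $V$ in the prism lie in $\mathcal O$ and are determined by the points in $\mathcal O$. Almost surely, no two points of $\Xi$ share a coordinate and no element of its set $V$ lies on the boundary of the limiting prism. The count is then unchanged by small movements of the points and of the prism. So the counts for $\Xi_n$ converge in distribution to the count for $\Xi$.

Finally, multiplying the intensity by $\Lambda$ amounts to translating $\Xi_\lambda$ along $\mathbf 1$. This leaves the prism invariant, so the limit has the law of $Y_L$. □

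## 6. The typical number of corner points

With $B=\{1,\dots,d\}$ and $I$ as in (7), define
$$\kappa=\frac1{d!}\,\mathbb E\big[\,I(\lambda_B)\operatorname{vol}\Pi_B\,;\ B\text{ is positive}\,\big].\tag{13}$$
This constant is positive. Otherwise no hyperplane $\lambda^\perp$ with $\lambda>0$ would meet the interior of $\Omega$. By connectedness, $\lambda\cdot c$ would then have the same sign for all $\lambda>0$ and all interior points $c$. This would place $\Omega$ in one of the two excluded orthants.

**Theorem 2** (Typical growth). *For the random unconstrained problem of Definition 3 with fixed $K\ge2$,*
$$\frac{|N(Z)|}{(n^2/\ln n)^{K-1}}\to\kappa\qquad\text{and}\qquad\frac{|C(Z)|}{(n^2/\ln n)^{K-1}}\to(K-1)!\,\kappa$$
*in $L^1$ as $n\to\infty$. In particular, $|C(Z)|/|N(Z)|\to(K-1)!$ in probability.*

*Proof.* By Section 3, the expected number of corner points with an infinite coordinate is $O(n^{2d-2})=o(T)$. It remains to show that $|V|/T\to\chi\kappa$ in $L^1$.

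Fix $L\ge1$ and $\zeta>0$, and put $k_n=\lfloor n/(L\ell)\rfloor$. Cut every facet $F_B$ into $k_n^d$ translates of $\Pi_B/k_n$, which we call *cells*. The *count* of a cell is the number of elements of $V$ in the open prism over it. Its *target* is $\chi L^dI(\lambda_B)\operatorname{vol}\Pi_B=O(L^d)$.

The sum of all targets is
$$\chi\,(k_nL)^d\sum_{B\text{ positive}}I(\lambda_B)\operatorname{vol}\Pi_B .$$
The terms of this sum are bounded, and terms with disjoint bases are independent. After division by $T$, the expression therefore has variance $O(1/n)$ and mean tending to $\chi\kappa$.

Call a cell *irregular* if its count and target differ by at least $\zeta L^d$. Write the expected number of irregular cells as $\theta_{n,L}\binom nd k_n^d$. By symmetry, $\theta_{n,L}$ is the probability that $B=\{1,\dots,d\}$ is positive and that the cell containing $z_B+\omega$ is irregular, where $\omega$ is uniform in $\Pi_B$.

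Given the columns of $B$ and $\omega$, Lemma 7 applies almost surely with $L_n=n/(k_n\ell)$. Lemmas 6 and 7, Fatou's lemma and bounded convergence give
$$\lim_{L\to\infty}\limsup_{n\to\infty}\theta_{n,L}=0 .$$

The difference between $|V|$ and the sum of the targets has four sources. The following bounds hold in expectation, with constants independent of $L$ and $\zeta$.

1. The regular cells contribute $O(\zeta T)$.
2. The irregular cells have total target $O(\theta_{n,L}T)$. By (F1), the prism over a cell meets $O(L^d)$ front cubes. By Lemma 5, their total count is $O(\sqrt{\theta_{n,L}}\,T)+o(T)$.
3. The relative boundary of a cell is covered by $O(L^{d-1})$ balls of radius $\delta$. So the prisms over all cell boundaries meet $O(T/L)$ front cubes. By Lemma 5 they contain $O(T/\sqrt L)+o(T)$ elements of $V$.
4. By Lemma 5, $o(T)$ elements of $V$ lie outside all prisms.

Let $n\to\infty$, then $L\to\infty$, and finally $\zeta\to0$. □

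**Example 1** (Random knapsack). Let $K=2$, and let a column be $(a,-b)$ with independent uniform $a,b\in[0,1]$. Put $s=\sqrt{a^2+b^2}$. Then $\lambda=(b,a)/s$, $\operatorname{vol}\Pi=s$ and $\rho(\lambda)=s/\max(a,b)$. By (13),
$$\kappa=\frac{\pi^2}3\,\mathbb E\min(a,b)=\frac{\pi^2}9 .$$
So $n$ items with uniform weights and profits have asymptotically $\pi^2n^2/(9\ln n)$ Pareto optimal subsets.

Theorem 2 also shows that, for $\phi$ constant, Theorem 1 is sharp up to a factor of order $(\ln n)^{K-1}$.

## 7. Consequences for algorithms

### 7.1. Certifying the frontier

If the subproblem of $v$ has optimal value $t$, then the open orthant below $v-t\mathbf 1$ contains no point of $Z$. We call a finite family of such empty orthants a *certificate* if it covers $\mathbb R^K\setminus(Z+\mathbb R^K_{\ge0})$. The deterministic arguments in the next proof are those of search region methods (Klamroth et al., 2015).

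**Corollary 1** (Number of subproblems). *For the random unconstrained problem, the following holds with probability tending to one. Every certificate has at least $((K-1)!-o(1))|N(Z)|$ orthants. The set $N(Z)$ and a certificate can be computed by solving $((K-1)!+1+o(1))|N(Z)|$ subproblems.*

*Proof.* Approach a corner point of $Z$ by finite vectors strictly below it. One orthant of a certificate contains infinitely many of them, and by maximality its apex is that corner point. So a certificate has at least $|C(Z)|$ orthants.

For the upper bound, start with a set $A$ consisting of one nondominated point. Repeatedly solve the subproblem of an unmarked $v\in C(A)$, breaking ties by the smallest coordinate sum. If the value is positive, the optimizer is a new nondominated point, and we add it to $A$. Otherwise $v$ is free for $Z$. It then belongs to $C(Z)$, and we mark it. After at most $|N(Z)|+|C(Z)|$ subproblems all corner points of $A$ are marked. They form a certificate, and $A=N(Z)$ by (1). Now apply Theorem 2. □

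### 7.2. Decrease of the ε-indicator

Algorithm 1 of Diessel (2021) starts from a nondominated point. In each iteration it adds a nondominated point that attains the maximum in (1). Let $\varepsilon_t$ be the ε-indicator of its first $t$ points. The upper bound below uses the grid argument of Papadimitriou & Yannakakis (2000).

**Theorem 3** (Convergence rate). *For the random unconstrained problem there is a constant $\alpha>0$ such that, with probability tending to one, all $t$ with $1\le t\le\alpha(n/\ln n)^{2(K-1)}$ satisfy*
$$\alpha\,n\,t^{-1/(K-1)}\le\min_{A\subseteq Z,\ |A|=t}\varepsilon(Z,A)\le\varepsilon_t\le\alpha^{-1}n\,t^{-1/(K-1)} .$$

*Proof.* Suppose that $\varepsilon_t>0$. The first $t+1$ points of the algorithm have pairwise maximum-norm distances at least $\varepsilon_t$. They lie in different half-open grid cubes of side $\varepsilon_t$. As they are nondominated, no two of these cubes are on the same diagonal. Since $\varepsilon_t\le2n$, we get $t\le K(6n/\varepsilon_t)^d$, which is the upper bound.

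For the lower bound, consider the good bases for which $\rho(\lambda_B)$ and all coordinates of $\lambda_B$ exceed a small constant. With probability tending to one, their facets have total area $\Theta(n^d)$. This follows from $\kappa>0$, the variance argument in the proof of Theorem 2, and Lemma 4. For these bases, $g_B\le g$ with $g=O(\ell^2/n)$.

Let $|A|=t$ and $\varepsilon=\varepsilon(Z,A)$. For every $y$ on one of these facets, property (b) gives some $a\in A$ with $a\le y+(\varepsilon+g)\mathbf 1$. Since $\lambda_B\cdot a\ge\lambda_B\cdot y$, we have $|a-y|=O(\varepsilon+g)$. A ball of radius $R$ contains area $O(R^d)$ of the convex surface $\partial P$. Hence $n^d=O(t(\varepsilon+g)^d)$. For small $\alpha$, the term $g$ can be absorbed throughout the stated range of $t$. □

In this range, the algorithm is within a constant factor of the best approximation with the same number of points.

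## 8. Conclusion and outlook

For the random unconstrained problems of Definition 3, the worst-case exponent $\lfloor K/2\rfloor$ does not occur. The frontier has asymptotically $(K-1)!$ corner points per nondominated point, and finding and certifying it takes only a constant number of subproblems per point. For arbitrary binary feasible sets with all objectives random, the corner points obey the bound $O((n^2\phi)^{K-1})$ that was known for nondominated points.

Our limit theorem gives no rate of convergence. It rests on sums of about $\ln n$ terms, so convergence may be slow. The following questions remain open:

- Does the ratio $(K-1)!$ persist under side constraints, as in multicriteria knapsack problems with a fixed capacity or in assignment problems?
- Is the number of corner points also linear for the intermediate approximations of Diessel's algorithm?
- What replaces the law for mixed-integer problems, whose frontiers contain polyhedral pieces?
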